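# Learning Acyclic Probabilistic Automata from One Random Stopping Bit per State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods of moments for hidden Markov models rely on rank assumptions, and unrestricted models can encode noisy parities. We show that for layered acyclic automata, one random bit per state can replace these assumptions. An adversary chooses the initial distribution, the nondeterministic transitions and the emissions. For each state it also names two stopping probabilities, an inverse polynomial apart, and a fair coin selects one. From independent strings we learn a weighted automaton that is close to the target in total variation. The running time is polynomial if the alphabet is fixed and the target is bounded by a polynomial multiple of a known product measure. Without these two conditions it is quasi-polynomial. Neither bound can be achieved from approximate values of statistics fixed in advance.

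## 1 Random Stopping in Place of Rank Assumptions

Let $A=\langle\alpha_0,\{\omega_t\},\{A_{t,\sigma}\}\rangle$ be a probabilistic automaton over $\Sigma$ with layers $0,\dots,L$ of $n$ states each, where $|\Sigma|,L\ge2$. Here $\alpha_0$ is the initial distribution, $\omega_t\in[0,1]^n$ holds the stopping probabilities of layer $t$, and the matrices $A_{t,\sigma}$ are nonnegative. They satisfy $\omega_t+\sum_\sigma A_{t+1,\sigma}\mathbf 1=\mathbf 1$ for $t<L$, and $\omega_L=\mathbf 1$. The automaton generates the stochastic language
$$f(x_1\cdots x_t)=\alpha_0^\top A_{1,x_1}\cdots A_{t,x_t}\,\omega_t .$$
A hidden Markov model (HMM) with position-dependent parameters is the case $A_{t,\sigma}=O_{t,\sigma}T_t$ with $O_{t,\sigma}$ diagonal.

Balle et al. [2014] prove that tensor decomposition is consistent for HMMs with stopping probabilities when the emission, prefix and suffix matrices have rank $n$. Similar hypotheses appear in Mossel and Roch [2006], Hsu et al. [2012] and Anandkumar et al. [2012]. Some hypothesis seems necessary, because two states per layer can encode a noisy parity [Kearns et al., 1994]. We drop every rank condition and require only that the stopping probabilities contain a little randomness.

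**Assumption 1.** *The automaton is built one layer at a time. For $t<L$, once $\alpha_0$, the transitions into layers $1,\dots,t$ and $\omega_0,\dots,\omega_{t-1}$ are fixed, an adversary names two values for each $\omega_t(i)$ that differ by at least $\rho\in(0,1]$. An independent fair coin selects one of them. The adversary may be randomized, and it sees these coins before choosing the next transitions.*

For example, one may fix all transitions, declare each state final with probability $1/2$, and let final states stop with probability $\rho=1/L$, rescaling their emissions. This cannot increase the rank of an emission or transition matrix. The learner sees neither the states nor the coins.

Adversarial transitions with random final states form the *typical automata* of Freund et al. [1997], who learn deterministic automata from labeled random walks. State-merging algorithms learn deterministic probabilistic automata with distinguishable states [Ron et al., 1998; Clark and Thollard, 2004]. These arguments use determinism in an essential way. In a nondeterministic automaton a prefix leads to a mixture of states, and separating pairs of states does not separate mixtures. If $n$ states keep their identities and emit alike, each further layer reveals only one linear function of the mixture. Testing all suffixes long enough to determine a mixture can therefore take exponential time.

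Other results randomize the emissions while assuming sparse, well-conditioned transitions [Sharan et al., 2017; Bhaskara et al., 2019], or randomize a deterministic transition table [Cheng, 2026]. Conditional queries remove the need for rank conditions [Kakade et al., 2023; Liu and Moitra, 2024], but our learner has only independent strings. We know of no earlier subexponential algorithm under Assumption 1.

We say that an algorithm *learns* $f$ if, given the parameters and independent strings from $f$, it outputs a weighted automaton $\hat f$ with $\sum_x|f(x)-\hat f(x)|\le\varepsilon$. This must hold with probability at least $1-\delta$ over the coins, the sample and the algorithm. Time includes drawing the sample and is counted in real arithmetic, with singular value decomposition as a polynomial-time primitive.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\pi_1,\dots,\pi_L$ be known positive distributions on $\Sigma$, and put $\pi(x)=\prod_t\pi_t(x_t)$. If $f\le B\pi$ for every outcome of the coins, with $B\ge1$, then $f$ can be learned in time*
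$$\big(nLB/(\varepsilon\delta)\big)^{O(\log|\Sigma|)}\,\rho^{-O(1)} .$$

This covers every layered automaton that reads uniformly random symbols, moves between states at random, and may end by emitting an arbitrary label. The noisy parity construction is of this kind, with $B=2$.

**Theorem 2.** *Under Assumption 1 alone, $f$ can be learned in time*
$$\big(nL|\Sigma|/(\rho\varepsilon\delta)\big)^{O(\log|\Sigma|\,\log^2L)} .$$

Both algorithms learn the language, not the hidden parameters, which need not be identifiable. They apply to cyclic automata only when the coins are tossed afresh at each position. We do not know whether a single toss per state suffices there, or whether Theorem 2 can be made polynomial.

The following notation is used throughout. Let $f_t$ be the restriction of $f$ to $\Sigma^t$, and let $P_t^i(x)=\alpha_0^\top A_{1,x_1}\cdots A_{t,x_t}e_i$. Then
$$f_t=\sum_i\omega_t(i)P_t^i,\qquad P_{t+1}^i(x\sigma)=\sum_kP_t^k(x)A_{t+1,\sigma}(k,i).\tag{1}$$
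At the *cut* $m$, a function on strings is a matrix whose rows are indexed by the symbols up to position $m$. If $V$ is a space of functions of some positions, $V\otimes *$ is its tensor product with all functions of the remaining positions.

Let $\mathcal F_t$ be generated by the coins of layers up to $t$, the private randomness of the adversary and the learner, and independent uniform variables that drive the sample. Anything computed from the sampled strings of length at most $t$ is $\mathcal F_t$-measurable. So are the functions $P_{t+1}^i$.

Both proofs use one observation. The learner sees a single combination $f_t$ of the $P_t^i$, but will later need all of them. By (1), flipping one coin changes $f_t$ by a multiple of $P_t^i$. Hence $P_t^i$ vanishes between the left kernel of one outcome and the right kernel of the other. It follows that one of the two outcomes exposes a constant fraction of the part of $P^i_t$ that is still hidden on both sides of the cut.

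This is a discrete substitute for a lemma of Flanders [1962]: a linear space of matrices vanishes between the two kernels of any member of maximal rank. A member chosen by coins need not have maximal rank.

## 2 Correctness of the Layerwise Spectral Method

In this section we use the inner product $\langle\phi,\psi\rangle=\sum_x\phi(x)\psi(x)/\pi(x)$, with norm $\|\cdot\|$. It is a tensor product over positions, so singular values are defined at every cut. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_4$ for the operator and Schatten 4-norms, and $\Pi_V$ for the orthogonal projection onto $V$. By Cauchy–Schwarz, $\sum_x|\phi(x)|\le\|\phi\|$.

The algorithm has an integer parameter $r$ and a threshold $\lambda\le1$. It sets $U_0=\mathbb R$. For $t=r,2r,\dots$, as long as $t+r<L$, it builds $U_t\subset\mathbb R^{\Sigma^t}$ as follows.

1. Put $V_t=U_{t-r}\otimes\mathbb R^{\Sigma^r}$. For each string $w$ with $1\le|w|\le r$, use a fresh sample to estimate $y_w=\Pi_{V_t}f(\cdot\,w)$ within $\lambda$.

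2. At each cut $0<m<t$, let $\mathcal L_m$ and $\mathcal R_m$ be spanned by the left and right singular vectors of these estimates with singular value above $\lambda$.

3. Put $\Lambda_0=\mathbb R$ and $\Lambda_m=\Pi_{\Lambda_{m-1}\otimes\mathbb R^\Sigma}\mathcal L_m$ for $0<m<t$. Put $\Lambda_t=0$ and $\mathcal R_t=\mathbb R$. Let $D_m=\Pi_{\Lambda_{m-1}\otimes\mathbb R^\Sigma}-\Pi_{\Lambda_m}$, and let $U'_t$ be the range of
$$\Pi=\sum_{m=1}^tD_m\otimes\Pi_{\mathcal R_m}.$$

4. Take an orthonormal basis $u_1,\dots,u_d$ of $U'_t$ and put $\Lambda'_0=\mathbb R$. For $0<m<t$, let $\Lambda'_m$ be spanned by the left singular vectors of the matrices $(\Pi_{\Lambda'_{m-1}\otimes\mathbb R^\Sigma}\otimes\mathrm{Id})u_a$ with singular value above $\lambda/\sqrt d$. Put $U_t=\Lambda'_{t-1}\otimes\mathbb R^\Sigma$.

For each length $\ell\le L$, let $t$ be the last processed time with $t+r\le\ell$, or $0$ if there is none. Then $\ell-t\le2r$. The output $\hat f_\ell$ is an estimate, within $\lambda$, of the projection of $f_\ell$ onto $U_t\otimes\mathbb R^{\Sigma^{\ell-t}}$.

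The space in Step 3 has the form of a tensor-train tangent space [Holtz et al., 2012]. Step 4 only keeps the representation small. It is a variant of tensor-train truncation [Oseledets, 2011], which Bakshi et al. [2025] also use to preserve correlation with low-rank tensors.

In the analysis, any estimate that errs by more than $\lambda$ is replaced by the exact value. With the sample sizes of Section 5.1, this changes the run with probability at most $\delta/2$.

Fix a processed time $t$ and a cut $m$. For $0\le j\le r$, let $Q_j,Q'_j$ project onto the orthogonal complements of the spaces that Step 2 obtains from the strings with $|w|\le j$. Define
$$H_{w,i}=\Pi_{V_t}P^i_{t+|w|}(\cdot\,w),\qquad Z_j=\sum_{|w|=j}\sum_i\|Q_jH_{w,i}Q'_j\|_4 .$$
The first lemma shows that this hidden part decays geometrically.

**Lemma 2.1.** *Let $c=1/648$, $\beta=\sqrt{(L+1)B}$ and $\gamma=\sqrt{4\lambda\beta/\rho}$. Then*
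$$\mathbb E Z_r\le(1-c)^rn\beta+3\gamma n|\Sigma|^r/c .$$

*Proof.* The probability of a prefix $x$ is $\sum_zf(xz)\le(L+1)B\pi(x)$. Thus $\|H_{w,i}\|\le\beta$, and $Z_0\le n\beta$.

Condition on $\mathcal F_{t+j-1}$. This fixes $Q_{j-1}$, $Q'_{j-1}$ and all $H_{w,i}$ with $|w|=j$. Since $\sum_{\sigma,i}A_{t+j,\sigma}(k,i)\le1$, equation (1) gives
$$\sum_{|w|=j}\sum_i\|Q_{j-1}H_{w,i}Q'_{j-1}\|_4\le Z_{j-1}.\tag{2}$$

Fix $w$ and $i$, and put $X=Q_{j-1}H_{w,i}Q'_{j-1}$. Condition also on all coins of layer $t+j$ except that of state $i$. Write $y_\pm,Q_\pm,Q'_\pm$ for the values of $y_w,Q_j,Q'_j$ under its two outcomes.

By Step 2, both $\|Q_+y_+\|_{\rm op}$ and $\|y_-Q'_-\|_{\rm op}$ are at most $2\lambda$. Moreover, $y_+-y_-$ is $H_{w,i}$ times a number of absolute value at least $\rho$. Hence $Q_+XQ'_-=Q_+H_{w,i}Q'_-$ has operator norm at most $4\lambda/\rho$. Since $\|M\|_4^2\le\|M\|_{\rm op}\|M\|$, its 4-norm is at most $\gamma$. Now write
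$$X=(\mathrm{Id}-Q_+)X+Q_+X(\mathrm{Id}-Q'_-)+Q_+XQ'_- .$$
If $\|X\|_4>3\gamma$, then one of $\|(\mathrm{Id}-Q_+)X\|_4$ and $\|X(\mathrm{Id}-Q'_-)\|_4$ is at least $\|X\|_4/3$.

For an orthogonal projection $Q$ we have $\|QX\|_4^4+\|(\mathrm{Id}-Q)X\|_4^4\le\|X\|_4^4$. This holds because $\operatorname{tr}(M+M')^2\ge\operatorname{tr}M^2+\operatorname{tr}M'^2$ for positive semidefinite $M,M'$. The same inequality holds on the right. So under one of the two outcomes,
$$\|Q_jXQ'_j\|_4\le(80/81)^{1/4}\|X\|_4\le(1-2c)\|X\|_4 ,$$
and under the other the norm does not increase.

In all cases, the average over the coin is at most $(1-c)\|X\|_4+3\gamma$. Summing and using (2) gives $\mathbb EZ_j\le(1-c)\mathbb EZ_{j-1}+3\gamma n|\Sigma|^j$, which proves the claim. □

The space $V_t$ already carries the errors of earlier stages. Multiplying them by even a constant at each stage would be too costly. The next inequality passes them on with coefficient one.

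**Lemma 2.2.** *Let $g$ have rank at most $n$ at every cut, let $\Pi$ be an orthogonal projection, and suppose $y-\Pi y=\sum_mE_m$. Then, with the norm of $E_m$ taken at the cut $m$,*
$$\|g-\Pi y\|^2\le\|g-y\|^2+2\sqrt n\,\|g\|\sum_m\|E_m\|_{\rm op}.$$

*Proof.* Since $\|\Pi y\|\le\|y\|$, expanding the squares gives $\|g-\Pi y\|^2\le\|g-y\|^2+2\langle g,y-\Pi y\rangle$. At every cut, the nuclear norm of $g$ is at most $\sqrt n\|g\|$. □

Write $Z_{t,m}$ for the value of $Z_r$ at time $t$ and cut $m$.

**Lemma 2.3.** *For every $\ell\ge t+r$,*
$$\operatorname{dist}(f_\ell,U_t\otimes*)^2\le\operatorname{dist}(f_\ell,U_{t-r}\otimes*)^2+2\sqrt nB\Big(L\lambda+\sum_mZ_{t,m}\Big).$$

*Proof.* The projections $D_m\otimes\mathrm{Id}$ are mutually orthogonal and sum to the identity. Hence $\Pi$ is an orthogonal projection, and
$$\mathrm{Id}-\Pi=\sum_{m<t}D_m\otimes(\mathrm{Id}-\Pi_{\mathcal R_m}).$$
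By the definition of $\Lambda_m$, the operator $D_m$ annihilates $\mathcal L_m$. So the $m$th term, applied to any $y$, has operator norm at most $\|Q_ryQ'_r\|_{\rm op}$ at that cut.

For $z\in\Sigma^{\ell-t}$ put $g_z=f(\cdot\,z)$ and $y_z=\Pi_{V_t}g_z$. Let $\pi(z)$ be the product measure on positions $t+1,\dots,\ell$. The function $g_z$ has rank at most $n$ at every cut, and $\|g_z\|\le B\pi(z)$.

If $z=wz'$ with $|w|=r$, then $y_z=\sum_ip_i(z')H_{w,i}$. Here $p_i(z')$ is the probability that state $i$ of layer $t+r$ generates $z'$. Consequently $\sum_z\|Q_ry_zQ'_r\|_{\rm op}\le Z_{t,m}$.

For any subspace $U$,
$$\operatorname{dist}(f_\ell,U\otimes*)^2=\sum_z\operatorname{dist}(g_z,U)^2/\pi(z).$$
Lemma 2.2, applied to each pair $g_z,y_z$, shows that passing from $V_t$ to $U'_t$ adds at most $2\sqrt nB\sum_mZ_{t,m}$ to this sum.

For Step 4, define $D'_m$ from the spaces $\Lambda'_m$ as in Step 3. Every $y\in U'_t$ satisfies
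$$y-\Pi_{U_t}y=\sum_{m<t}(D'_m\otimes\mathrm{Id})y,\qquad\|(D'_m\otimes\mathrm{Id})y\|_{\rm op}\le\lambda\|y\|.$$
Apply Lemma 2.2 with $y=\Pi_{U'_t}g_z$. Passing from $U'_t$ to $U_t$ adds at most $2\sqrt nL\lambda\|f_\ell\|^2\le2\sqrt nBL\lambda$. □

*Proof of Theorem 1.* Let $S$ be the sum of the additive terms of Lemma 2.3 over all processed times. Since $U_0\otimes*$ is the whole space, $\|f_\ell-\hat f_\ell\|\le\sqrt S+\lambda$ for every $\ell$. By Lemma 2.1,
$$\mathbb ES\le2\sqrt nBL^2\big(\lambda+(1-c)^rn\beta+3\gamma n|\Sigma|^r/c\big).$$
Choose $r=O(\log(nLB/(\varepsilon\delta)))$ and then $\lambda=\rho\,(\varepsilon\delta/(nLB|\Sigma|^r))^{O(1)}$, so that
$$\mathbb ES\le\frac{\delta\varepsilon^2}{8(L+1)^2},\qquad\lambda\le\frac{\varepsilon}{2(L+1)}.$$
By Markov's inequality, the total $\ell_1$ error is at most $\varepsilon$ with probability at least $1-\delta/2$. Section 5.1 shows that the cost is polynomial in $n,L,B,|\Sigma|^r,1/\lambda$ and $1/\delta$. □

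## 3 Correctness of the Dyadic Method

A general automaton need not be bounded by a product measure, so we now work directly in $\ell_1$. Lemma 2.2 is no longer available, and each compression may multiply the error by a polynomial. We therefore arrange the compressions in a binary tree, as in the merge-and-reduce technique [Bentley and Saxe, 1980]. An error then passes through only $O(\log L)$ of them.

In this section $|\cdot|_1$ is the sum of absolute values, and distances and operator norms refer to it. Tensoring an operator with an identity preserves its norm. By Auerbach's lemma, a $d$-dimensional subspace has a basis of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, it is therefore the range of a projection of norm at most $d$.

For any operator $X$ on functions of the first $u$ symbols, equation (1) gives
$$|(X\otimes\mathrm{Id})f_\ell|_1\le\sum_i|(X\otimes\mathrm{Id})P^i_\ell|_1\le\sum_i|(X\otimes\mathrm{Id})P^i_t|_1\qquad(u\le t\le\ell).\tag{3}$$

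Functions are stored as layered weighted automata. The *total width* of a list of functions is the sum of the widths of their automata. We use two routines, which are justified in Sections 5.3 and 5.4.

**Lemma 3.1.** *Suppose a list of functions of total width $W$ is given. Each of the following can be done with probability $1-\eta$ in time $\mathrm{poly}(W,M,L,|\Sigma|,1/\xi,1/\eta)$.*

*(a) If the list spans a space $\mathcal M$ of dimension $d$, compute linear maps $\Theta$, from functions to $\mathbb R^d$, and $\Phi:\mathbb R^d\to\mathcal M$. They satisfy $\|\Theta\|\le1$, $\|\Phi\|\le\mathrm{poly}(d/\eta)$, and $|\Phi\Theta y-y|_1\le\xi|y|_1$ on $\mathcal M$. Any column of $\Theta$ can be evaluated within the same time bound.*

*(b) Let $F_1,\dots,F_M$ be given combinations of the list, and fix a cut. If $\sum_c\operatorname{dist}(F_c,\mathcal A\otimes*)\le\theta$ for some $\mathcal A$ of dimension at most $d$, compute $V$ of dimension at most $d$ with*
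$$\sum_c\operatorname{dist}(F_c,V\otimes*)\le\mathrm{poly}\big(d,\log(MWL),1/\eta\big)\,\theta .$$
*The elements of $V$ have width at most $W$. The same holds on the right of the cut.*

The next lemma combines information from separate cuts into one small subspace.

**Lemma 3.2.** *For each cut $0<m<\ell$ of $\Sigma^\ell$, let $V_m$ and $V'_m$ be spaces of functions on its left and right, of dimension at most $d$. Put $V_0=V'_\ell=\mathbb R$ and $V_\ell=V'_0=0$, and define*
$$\mathcal L_m=V_{m-1}\otimes\mathbb R^\Sigma+V_m,\qquad\mathcal R_m=V'_m+\operatorname{span}\{\phi(\sigma\,\cdot):\phi\in V'_{m-1},\ \sigma\in\Sigma\}.$$
*Then $\mathcal M=\sum_{m=1}^\ell\mathcal L_m\otimes\mathcal R_m$ has dimension at most $4\ell d^2|\Sigma|^2$, and every $y$ satisfies*
$$\operatorname{dist}(y,\mathcal M)\le6d|\Sigma|\sum_{0<m<\ell}\operatorname{dist}(y,\;V_m\otimes*+*\otimes V'_m).$$

*Proof.* The spaces $\mathcal L_m$ and $\mathcal R_m$ have dimension at most $2d|\Sigma|$. Write $y=a_m+b_m+e_m$ with $a_m\in V_m\otimes*$, $b_m\in*\otimes V'_m$ and $|e_m|_1$ minimal. At the ends take $a_0=b_\ell=y$, with the other terms zero.

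The differences $z_m=a_{m-1}-a_m$ sum to $y$, and $z_m\in\mathcal L_m\otimes*$. Also
$$z_m=(b_m-b_{m-1})+(e_m-e_{m-1}),$$
where the first bracket lies in $*\otimes\mathcal R_m$. Apply to the rows of $z_m$ a projection onto $\mathcal R_m$ of norm at most $2d|\Sigma|$. The result lies in $\mathcal L_m\otimes\mathcal R_m$ and is within $3d|\Sigma|\,|e_m-e_{m-1}|_1$ of $z_m$. Summing over $m$ proves the claim. □

We can now describe the algorithm. It has an accuracy parameter $\theta_0\le1/2$. Put
$$r=\lceil2\log_2(1/\theta_0)\rceil,\qquad J=\lceil\log_2L\rceil,\qquad b=rJ .$$
A *window of level* $j\ge1$ is an interval $I=(s,u]$ of length $2^{j-1}b$ such that $s$ is a multiple of this length and $u+b<L$. Thus $j\le J$.

Windows are processed in order of $u$, and then of level. Each receives maps $\Theta_I,\Phi_I$, and we put $\Pi_I=\Phi_I\Theta_I$. Let $\Psi_s$ be the tensor product of the maps $\Theta_I$ over the partition of $(0,s]$ into windows of decreasing level. It has norm at most one, and $\Psi_0=1$.

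A window $I=(s,u]$ of level $j$ is processed as follows, with $u_0=u+(j-1)r$.

1. Let $\Pi^0$ be the identity if $j=1$. Otherwise let $\Pi^0=\Pi_{I'}\otimes\Pi_{I''}$, where $I',I''$ are the halves of $I$.

2. For $p=1,\dots,r$, use a fresh sample to estimate $(\Psi_s\otimes\Pi^0\otimes\mathrm{Id})f_{u_0+p}$, with total error at most $\theta_0$.

3. A *context* $c$ consists of a coordinate of $\Psi_s$ and a string following position $u$. Let $\mathcal C_p$ be the set of contexts ending at $u_0+p$. Step 2 gives a function $\hat g_c$ on $\Sigma^I$ for each $c\in\mathcal C_1\cup\dots\cup\mathcal C_r$. Apply Lemma 3.1(b) to these functions with $d=n^2$, on both sides of every cut of $I$.

4. Form $\mathcal M$ by Lemma 3.2. Obtain $\Theta_I,\Phi_I$ from Lemma 3.1(a) with $\xi=\theta_0$.

For $c\in\mathcal C_p$, let $g_c$ and $H_{c,i}$ be the functions on $\Sigma^I$ obtained by fixing the context $c$ in $(\Psi_s\otimes\mathrm{Id})f_{u_0+p}$ and $(\Psi_s\otimes\mathrm{Id})P^i_{u_0+p}$. The map $\Psi_s$ uses only strings of length at most $s+b\le u_0$. It is therefore $\mathcal F_{u_0}$-measurable, and the coins in the next lemma are independent of it.

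**Lemma 3.3.** *Fix a window, a cut inside it, and $\theta>0$. With probability at least $1-\eta$, the following holds for all spaces $V,V'$ of dimension at most $n^2$. If*
$$\sum_c\operatorname{dist}(g_c,V\otimes*)\le\theta\quad\text{and}\quad\sum_c\operatorname{dist}(g_c,*\otimes V')\le\theta,$$
*where $c$ ranges over $\mathcal C_1\cup\dots\cup\mathcal C_r$, then*
$$\sum_{c\in\mathcal C_r}\sum_i\operatorname{dist}(H_{c,i},\,V\otimes*+*\otimes V')\le40n^{15}\big(2^{-r/2}+\theta/\rho\big)/\eta .$$

*Proof.* Condition on $\mathcal F_{u_0}$. Let $\mathcal A$ be spanned by the $n^2$ entries of the product of transition matrices over the part of $I$ left of the cut, viewed as functions of the string. Define $\mathcal A'$ likewise on the right. All $g_c$ and $H_{c,i}$ lie in $\mathcal A\otimes\mathcal A'$.

For $x$ in the dual of $\mathcal A$, let $N_0(x)$ be its dual norm. For $p\ge1$ put
$$N_p(x)=\theta^{-1}\sum_{c\in\mathcal C_p}|(x\otimes\mathrm{Id})g_c|_1 .$$
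John's theorem gives quadratic forms $E_p$, each determined by $N_p$, with $N_p^2\le E_p\le n^2N_p^2$. Put $C_p=E_0+\dots+E_p$, and define $C'_p$ likewise on the right.

For positive definite forms $C,C'$, let
$$\nu(H;C,C')^2=\operatorname{tr}(C^{-1}HC'^{-1}H^\top)=\sum_{e,e'}H(e,e')^2,$$
where $e,e'$ run over orthonormal bases for $C,C'$. This is a norm in $H$, and it decreases when $C$ or $C'$ increases. Put $Z_p=\sum_{c\in\mathcal C_p}\sum_i\nu(H_{c,i};C_p,C'_p)$. Then $Z_0\le n^2\sum_{c,i}|H_{c,i}|_1\le n^2$.

Condition on $\mathcal F_{u_0+p-1}$ and on all coins of layer $u_0+p$ except that of state $i$. Let $C,C'$ be the forms at step $p-1$, and let $C_\pm,C'_\pm$ be those at step $p$ under the two outcomes. For every $H$,
$$\operatorname{tr}\big((C^{-1}-C_+^{-1})H(C'^{-1}-C_-'^{-1})H^\top\big)\ge0 .$$
Expanding this and using monotonicity gives
$$\nu(H;C_+,C'_+)^2+\nu(H;C_-,C'_-)^2\le\nu(H;C,C')^2+\chi(H)^2,\tag{4}$$
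where $\chi(H)=\nu(H;C_+,C'_-)$.

Let $e,e'$ be unit vectors for $C_+,C'_-$. Both have dual norm at most one. By the definition of these forms, $\sum_{c\in\mathcal C_p}|g^+_c(e,e')|\le\theta$ and $\sum_{c\in\mathcal C_p}|g^-_c(e,e')|\le\theta$. Since $g_c^+-g_c^-$ is $H_{c,i}$ times a number of absolute value at least $\rho$,
$$\sum_{c\in\mathcal C_p}\chi(H_{c,i})\le2n^4\theta/\rho .$$

By (4), the average of $\nu(H;C_p,C'_p)$ over the coin is at most $(\nu(H;C,C')+\chi(H))/\sqrt2$. As in (2), equation (1) gives $\sum_{c\in\mathcal C_p,i}\nu(H_{c,i};C,C')\le Z_{p-1}$. Therefore
$$\mathbb EZ_p\le\frac{\mathbb EZ_{p-1}+2n^5\theta/\rho}{\sqrt2},\qquad\mathbb EZ_r\le n^22^{-r/2}+5n^5\theta/\rho.\tag{5}$$

It remains to bound the desired sum by a multiple of $Z_r$. Let $R$ be a projection onto $V$ of norm at most $n^2$, and take an Auerbach basis of $(\mathrm{Id}-R)\mathcal A$. Compose its coordinate functionals with $\mathrm{Id}-R$ to obtain functionals $x_a$ on $\mathcal A$.

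We have $N_0(x_a)\le2n^2$. The hypothesis on $V$ gives $\sum_{p\ge1}N_p(x_a)\le2n^2$. Hence $C_r(x_a)\le8n^6$. Defining $R'$ and $x'_{a'}$ in the same way from $V'$, we get
$$\big|((\mathrm{Id}-R)\otimes(\mathrm{Id}-R'))H\big|_1\le\sum_{a,a'}|H(x_a,x'_{a'})|\le8n^{10}\nu(H;C_r,C'_r).$$
The left side bounds the distance from $H$ to $V\otimes*+*\otimes V'$. Markov's inequality and (5) finish the proof. □

For a window $I=(s,u]$ of level $j$, define its error by
$$e_I=\sum_i\big|(\Psi_s\otimes(\mathrm{Id}-\Pi_I)\otimes\mathrm{Id})P^i_{u+jr}\big|_1 .$$
The error is measured after applying $\Psi_s$. Errors made before position $s$ therefore do not enter it, and cannot be amplified inside $I$.

Let $N=nL|\Sigma|/(\rho\delta)$. We write $\lesssim$ for inequality up to a factor $N^{O(1)}$ with an absolute exponent.

**Lemma 3.4.** *There is $K=N^{O(1)}$ such that, with probability at least $1-\delta/2$, every window of level $j$ has $e_I\le K^j\theta_0$ and $\|\Phi_I\|\le K$.*

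*Proof.* If any window exists, then $r\le b<L$. We use $O(L^2)$ random events and allow each a failure probability $\eta$ of order $\delta/L^2$. By Lemmas 3.1(a) and 3.2, all dimensions $\dim\mathcal M$ and all norms $\|\Phi_I\|$ are $\lesssim1$.

At level one, the range of $\Pi^0$ has a spanning list of total width $|\Sigma|^b$. Each generator in Lemma 3.2 is a product of two functions, and concatenating their automata does not increase the width. Only $N^{O(1)}$ generators and linear combinations are formed at each level. So total widths and numbers of contexts are at most $|\Sigma|^bN^{O(J)}$. Their logarithms are $\lesssim1$, and so is the approximation factor in Lemma 3.1(b).

Suppose the error bound holds below level $j$. We claim that
$$\sum_c|\hat g_c-g_c|_1\lesssim K^{j-1}\theta_0.\tag{6}$$
For $j=1$ this is Step 2. For $j>1$, write
$$\mathrm{Id}-\Pi^0=(\mathrm{Id}-\Pi_{I'})\otimes\mathrm{Id}+\Phi_{I'}\Theta_{I'}\otimes(\mathrm{Id}-\Pi_{I''}).$$
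If $t$ is the midpoint of $I$, then $\Psi_t=\Psi_s\otimes\Theta_{I'}$. By (3), the left side of (6) is thus at most $\theta_0+r(e_{I'}+\|\Phi_{I'}\|e_{I''})$. This proves the claim.

At every cut, the $g_c$ lie in a common space $\mathcal A\otimes\mathcal A'$ with factors of dimension at most $n^2$. By (6) and Lemma 3.1(b), the spaces found in Step 3 satisfy the hypothesis of Lemma 3.3 with a deterministic $\theta\lesssim K^{j-1}\theta_0$. Since $2^{-r/2}\le\theta_0$, Lemmas 3.3 and 3.2 give
$$\sum_{c\in\mathcal C_r}\sum_i\operatorname{dist}(H_{c,i},\mathcal M)\lesssim K^{j-1}\theta_0 .$$
The nearest points in $\mathcal M$ have total norm at most $2$. Lemma 3.1(a) now yields $e_I\lesssim K^{j-1}\theta_0$. The hidden factor depends on neither $j$ nor $K$, so we may choose $K$ to exceed it. □

*Proof of Theorem 2.* Given $\ell\le L$, let $u$ be the largest multiple of $b$ with $u+b\le\min(\ell,L-1)$, or $0$ if there is none. Then $\ell-u\le2b$. Let $I_1,\dots,I_q$ be the partition of $(0,u]$ used to define $\Psi_u$. Let $\hat f_\ell$ estimate
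$$(\Pi_{I_1}\otimes\dots\otimes\Pi_{I_q}\otimes\mathrm{Id})f_\ell$$
within $\theta_0$, using a fresh sample. Telescoping over the factors and applying (3) and Lemma 3.4 gives
$$|f_\ell-\hat f_\ell|_1\le\theta_0+\sum_{a\le q}K^{a-1}e_{I_a}\le(J+1)K^{2J}\theta_0 .$$
Thus $\theta_0=\varepsilon N^{-O(\log L)}$ suffices.

Every quantity estimated by the algorithm is obtained by applying maps $\Phi_I$ to at most $|\Sigma|^{2b}N^{O(J)}$ expectations of functions bounded by one. Hoeffding's inequality and Lemma 3.1 show that the sample size and time are polynomial in $|\Sigma|^b$, $N^J$ and $1/\theta_0$. Finally, $b=O(\log(N/\varepsilon)\log^2L)$. □

## 4 Failure of Fixed Moments

Both algorithms use earlier estimates to choose their later statistics. This is necessary. Call a learner a *fixed moment method* if it selects $M$ functions from strings to $[-1,1]$ in advance and receives only their expectations, each with adversarial error at most $\tau$. Its later computation is unrestricted. Estimating a prescribed Hankel block to entrywise accuracy $\tau$ is an example.

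**Proposition 4.1.** *For every even $L\ge4$ there is an adversary satisfying the hypotheses of Theorem 1, with $n=|\Sigma|=B=3$ and $\rho=1/L$, against which every fixed moment method achieves error $1/10$ with probability at most*
$$ML2^{-L/4}/\tau+2^{1-L/2}.$$

*Proof.* Let $\Sigma=\{0,1,\#\}$. For $t<L$, let $\pi_t$ give probability $\rho$ to $\#$ and $(1-\rho)/2$ to each bit. Let $\pi_L$ be uniform. The states are $0,1,\bot$, the initial state is $0$, and each coin selects a stopping probability in $\{0,\rho\}$.

The adversary draws $S\in\{0,1\}^{L-1}$ uniformly. In layer $t$, a state $a\in\{0,1\}$ emits $\#$ and moves to $\bot$ with probability $\rho-\omega_t(a)$. With probability $1-\rho$ it emits a bit. If $t<L-1$, this bit $\sigma$ is uniform and the next state is $a\oplus S_{t+1}\sigma$. If $t=L-1$, the bit is $a$. The state $\bot$, unless it stops, emits from $\pi_{t+1}$ and stays at $\bot$. Thus $f\le3\pi$.

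Fix the coins and a statistic. Split its expectation according to the last layer $t<L$ at which the automaton is in $\{0,1\}$. The $t$th part depends on $S$ only through the Fourier coefficient at $(S_1,\dots,S_t)$ of a fixed function from $\{0,1\}^t$ to $[-1,1]$. By Parseval's identity, this coefficient has mean square at most $2^{-t}$.

Deleting the coefficients with $t>L/2$ therefore changes the expectation by at most $L2^{-L/4}$ on average. Except with probability $ML2^{-L/4}/\tau$, all statistics can be answered using only $S_1,\dots,S_{L/2}$.

Distinct values of $S$ give languages at $\ell_1$ distance at least $(1-\rho)^L\ge1/4$. An output can thus be within $1/10$ for at most one of the $2^{L/2-1}$ completions of $S$. □

## 5 Implementation Details

This section supplies the computational facts used above.

### 5.1 The Spectral Method

Each $y_w$ has norm at most $\sqrt B$. Step 2 therefore produces spaces of dimension at most $k=8B|\Sigma|^r/\lambda^2$. It follows that $d\le L|\Sigma|k^2$ and $\dim\Lambda'_m\le d^2/\lambda^2$. These bounds do not depend on the previous stage.

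Because $\Lambda'_m\subset\Lambda'_{m-1}\otimes\mathbb R^\Sigma$, the space $U_t$ is represented by one weighted automaton of width $|\Sigma|d^2/\lambda^2$. Inner products, projections and singular value decompositions at a cut take polynomial time in this representation [Oseledets, 2011].

For a unit vector $\phi$ and a sampled string $X$, the coefficient $\langle\phi,f(\cdot\,w)\rangle$ is the expectation of $\sum_x\mathbf 1\{X=xw\}\phi(x)/\pi(x)$. This variable has second moment at most $B$. Chebyshev's inequality gives all the required estimates from a sample of size polynomial in $L,B,|\Sigma|^r,1/\lambda$ and $1/\delta$.

### 5.2 Norms and Sampling

We use the following result of Dasgupta et al. [2009]. Given a matrix $X$ with $d$ columns, one can select and rescale $\mathrm{poly}(d/(\gamma\eta))$ rows in polynomial time so that, with probability $1-\eta$, the resulting map $S$ satisfies $|SXw|_1\in(1\pm\gamma)|Xw|_1$ for all $w$. We call $S$ an embedding for $X$.

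For a weighted automaton with transition matrices $B_{m,\sigma}$, let $X_m$ have as rows the state vectors of all prefixes of length $m$. The matrix $X_{m+1}$ stacks the matrices $X_mB_{m+1,\sigma}$. An embedding for $X_m$, repeated for each symbol, is therefore an embedding for $X_{m+1}$ with the same distortion. Resampling after each layer, with accuracy $O(\gamma/L)$, gives embeddings for all $X_m$ in polynomial time.

The same procedure, run from the right, approximates the $\ell_1$ mass of all continuations of any state vector. Given a nonzero function $\phi$, draw each next symbol in proportion to these masses, computed with relative accuracy $O(\gamma/L)$. This defines a distribution that can be sampled and evaluated, and that lies within a factor $1\pm\gamma$ of $|\phi|/|\phi|_1$. In particular, the outputs of both theorems can be turned into probability distributions with error $O(\varepsilon)$.

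### 5.3 Projections

We prove Lemma 3.1(a). Compute an embedding for the given list, resample it in dimension $d$, and orthonormalize the sampled columns. After rescaling, this gives a basis $F=(\phi_1,\dots,\phi_d)$ of $\mathcal M$ with
$$|w|_2\le|Fw|_1\le\kappa|w|_2,\qquad\kappa=\mathrm{poly}(d/\eta).$$
Let $q$ be the average of the distributions of Section 5.2 for the $\phi_a$. Then $|\phi_a|\le2d\kappa q$. Define
$$(\Theta y)_a=\frac1{2d^2\kappa}\sum_{v:\,q(v)>0}\frac{\phi_a(v)y(v)}{q(v)},$$
so that $\|\Theta\|\le1$.

By Cauchy–Schwarz, the matrix $G=2d^2\kappa\,\Theta F$ satisfies
$$w^\top Gw=\sum_v(Fw)(v)^2/q(v)\ge|Fw|_1^2\ge|w|_2^2 .$$
Its entries are expectations under $q$ of polynomially bounded functions. Sampling gives $\hat G$ within $\xi/(2\kappa)$ of $G$ in spectral norm.

Put $\Phi=2d^2\kappa F\hat G^{-1}$. Then $\|\Phi\|\le4d^2\kappa^2$, and
$$|\Phi\Theta Fw-Fw|_1=|F\hat G^{-1}(G-\hat G)w|_1\le\xi|Fw|_1 .$$
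When the domain is listed explicitly, $G$ can be computed exactly, and $\Phi\Theta$ is then a projection.

### 5.4 Low-Rank Approximation

We prove Lemma 3.1(b). For an explicit $a\times a'$ matrix, Song et al. [2017] compute in polynomial time a matrix of rank at most $d$ whose entrywise $\ell_1$ error is within a factor $\mathrm{poly}(d)\log(a+a')$ of the optimum. Their algorithm succeeds with constant probability, which repetition increases to $1-\eta$.

At the given cut, write $F_c=XM_cY$. Here $X$ and $Y$ hold the forward and backward vectors of the given automata, and the inner dimension is at most $W$. Let $F=[F_1\ \cdots\ F_M]$. Let $S$ be an embedding for $X$, and let $T$ apply an embedding for the rows of $Y$ to each block. Take both with $\gamma=1/2$. The matrix $Z=SFT$ is explicit and has polynomial size.

By hypothesis, $F$ is within $\theta$ of a matrix of rank at most $d$. Let $R$ project onto the row space of that matrix with norm at most $d$. Then $|F-FR|_1\le(1+d)\theta$. The columns of this difference lie in the column space of $X$, so $SF$ is within $2(1+d)\theta$ of rank $d$. Repeating the argument on the other side shows that $Z$ is within $4(1+d)^2\theta$ of rank $d$.

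Apply the algorithm of Song et al. to $Z$. Use Section 5.3 to compute a projection $\hat R$, of norm $\mathrm{poly}(d/\eta)$, onto the row space of its output. Return the column space $V$ of $FT\hat R$. It has dimension at most $d$ and lies in the column space of $X$, so its elements have width at most $W$.

Finally, let $R_V$ project onto $V$ with norm at most $d$. The two embeddings give
$$|(\mathrm{Id}-R_V)F|_1\le2|(\mathrm{Id}-R_V)FT|_1\le2(1+d)|FT-FT\hat R|_1\le4(1+d)|Z-Z\hat R|_1 .$$
The last expression is at most $\mathrm{poly}(d,\log(MWL),1/\eta)\,\theta$, as required. □
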